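# Partitioned Least Squares with Fewer Samples than Features: a Computational Threshold at Condition Number log² M

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned least squares is linear regression in which the coefficients in each of $K$ prescribed groups share a sign. Exact methods examine up to $2^K$ sign patterns, and the model has been reported to struggle on collinear data with fewer samples than features. We determine how much collinearity polynomial-time methods can tolerate in this regime. Let the sample size be a fixed fraction of the number $M$ of features, let $K\le M^{1-\delta}$, and let $\kappa$ be the condition number of the unknown covariance. Suppose that the partition is approximately correct and that the true signs would allow stable recovery. If $\kappa$ is below a constant multiple of $\log^2M$, a polynomial-time algorithm achieves stable recovery without the signs, assuming only fourth moments. If $\kappa$ is above a larger multiple then, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator can find even the sign of one large group. This holds on noiseless Gaussian data from which exhaustive search accurately recovers the whole coefficient vector.

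**Keywords:** Least Squares, Sign Constraints, Collinearity, Computational Thresholds, NP-Hardness

## 1 Introduction

A domain expert often knows that certain features push a response in the same direction, without knowing which direction it is. Esposito, Cerrato and Locatelli [1] built a regression model on this kind of knowledge, called partitioned least squares (PartLS). It gives each group of features one signed contribution, which is divided among the members of the group. They proved that fitting the model is NP-hard, and solved it exactly through $2^K$ non-negative least squares problems.

Such knowledge matters most when there are too few samples for ordinary least squares. Yet the worst results in [1] occur on the Limpet data, with 82 collinear descriptors of 44 compounds, and collinearity is left there as an open problem. The hardness proof of [1] does not cover this regime: its instances are deterministic and have more rows than columns.

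In this paper we ask when a partition can replace knowledge of the signs, in polynomial time, on under-determined random data. The answer changes when the condition number of the covariance has order $\log^2M$. Below this level, one convex program replaces the enumeration. Above it, a small dense perturbation of the coefficients can hide an entire subspace, and a satisfiability instance can be written into that subspace.

With known signs, non-negative least squares is well understood [2, 3, 4]. The cooperative lasso [5] encourages a common unknown sign through a convex penalty. These works do not address the computational cost of the missing signs.

Our techniques are closest to work on dense regression with unknown covariance. Verzelen and Gassiat [6] used hidden random directions to show that the explained variance cannot be estimated when the dimension is polynomially larger than the sample size. Kong and Valiant [7] combined Chebyshev polynomials with unbiased moment estimates, and proved corresponding lower bounds. Lu [8] studies minimax estimation of a linear functional in the proportional regime. We borrow the estimator of [7] and the hidden directions of [6, 7]. The obstructions in those papers are statistical. In our hard instances the data do determine the answer, and the obstruction is computational.

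Computational lower bounds are also known for sparse regression. Those of [9, 10] concern worst-case designs and algorithms whose output must be sparse. Those of [11, 12] concern random designs and rest on sparse PCA or lattice assumptions. We use the assumption of [9], $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, but our samples are independent Gaussians and the estimator is unrestricted.

The results are:

- a polynomial-time algorithm that competes with knowledge of the signs for $\kappa\lesssim\log^2M$;
- a variance bound that replaces the factor $k^{O(k)}$ in the method of [7] by $C^k$, which is needed to reach that range;
- a reduction from satisfiability for $\kappa\gtrsim\log^2M$, on instances that exact PartLS solves accurately;
- the same threshold for finding a PartLS model with small training error or small prediction error.

## 2 Model description

The features $1,\dots,M$ are partitioned into groups $P_1,\dots,P_K$. We write $w_k$ for the restriction of $w\in\mathbb R^M$ to $P_k$, and $w^+,w^-\ge0$ for its positive and negative parts. Unmarked norms are Euclidean or operator norms, and $\operatorname{sign}0=1$.

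**Table 1.** Notation.

| Symbol | Definition |
|---|---|
| $\mathcal S$ | the *coherent* vectors: $w_k\ge0$ or $w_k\le0$ for every $k$ |
| $\beta_k(w)$ | $\lvert P_k\rvert^{-1/2}\sum_{i\in P_k}w_i$, the normalized contribution of group $k$ |
| $\mu_k(w)$ | $\lvert P_k\rvert^{-1/2}\lVert w_k\rVert_1$ |
| $\nu_b(w)$ | $\frac12\lVert(\mu_k(w)-b_k\beta_k(w))_k\rVert$, the violation of the signs $b\in\{\pm1\}^K$ |
| $\nu(w)$ | $\min_b\nu_b(w)$, which vanishes exactly on $\mathcal S$ |

The $k$-th term of $\nu_b(w)$ is $|P_k|^{-1/2}\|(b_kw_k)^-\|_1$. Hence $\nu_b$ and $\nu$ are 1-Lipschitz. The linear map $\beta$ has orthonormal rows. As shown in [1], the PartLS problem is equivalent to
$$\operatorname{minimize}_{w\in\mathcal S}\ \|Xw-y\|^2 .$$

Fix $\frac12<a<a'<1$, $\delta\in(0,1)$ and $L\ge3$. Put $N=\lfloor aM\rfloor$ and $N'=\lfloor a'M\rfloor$, and assume $K\le M^{1-\delta}$. Algorithms receive the partition and $N'$ independent samples. We write $(X,y)$ for the first $N$ samples, and call $\|Xw-y\|/\sqrt N$ the *residual* of $w$. Constants $c,C>0$ depend only on $a,a',\delta,L$ and may change between occurrences.

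**Definition 1.** The class $\mathcal P(\kappa,\tau,\gamma)$ consists of the laws of a feature vector $x$ and a response $\langle x,w^\star\rangle+\xi$ that satisfy the following conditions.

1. The matrix $\Sigma=\mathbb E xx^\top$ satisfies $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\mathbb E\langle x,u\rangle^4\le L\|u\|^4$ for all $u$.
2. We have $\mathbb E x\xi=0$, $\mathbb E\xi^4\le\tau^4$, $\|w^\star\|\le4$ and $\operatorname{dist}(w^\star,\mathcal S)\le\tau$.
3. Let $b^\star=\operatorname{sign}\beta(w^\star)$. With probability at least $0.99$,
$$\gamma\|w-w^\star\|\le\frac{\|X(w-w^\star)\|}{\sqrt N}+\nu_{b^\star}(w)+\tau\qquad\text{for all }w\in\mathbb R^M. \tag{1}$$

Inequality (1) is a robust null space property in the style of [13]. It says that the true signs suffice: an analyst who knows $b^\star$ can minimize the residual plus $\nu_{b^\star}$ and obtain error $O(\tau/\gamma)$. For example, let $x$ be standard Gaussian and let $w^\star$ be coherent with $s$ nonzero entries. By Lemma 5 in the Appendix, (1) holds with constant $\gamma$ once $N\ge(M+s)/2+\varepsilon M$. This is the recovery threshold for known signs [4].

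Our main result follows from Theorems 2 and 3 below.

**Theorem 1.** *There are constants $\gamma_0,c,C>0$ such that the following holds for fixed $0<\gamma\le\gamma_0$ and $0<\tau\le c\gamma$, as $M\to\infty$.*

1. *Let $\kappa\le c\log^2M/\log^2(e/\tau)$. For every law in $\mathcal P(\kappa,\tau,\gamma)$, a polynomial-time algorithm returns a coherent $\hat w$ with $\|\hat w-w^\star\|\le100\tau/\gamma$, with probability at least $0.97$.*
2. *Let $\kappa\ge C\log^2M/\tau^2$. Then $\mathcal P(\kappa,\tau,\gamma)$ contains a family of noiseless Gaussian laws with $\beta_1(w^\star)=\pm\sqrt2$ on which, with probability at least $0.99$, every exact PartLS solution lies within $C\tau$ of $w^\star$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm finds the sign of $\beta_1(w^\star)$ with probability $2/3$ on every law of this family.*

## 3 Algorithms

The non-convexity of PartLS disappears once the $K$ contributions are known. We estimate them from the last $N'-N$ samples, and then solve a convex problem on the first $N$.

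### 3.1 Estimating the contributions

Following [7], we approximate $w^\star$ by a combination of the vectors $\Sigma^kw^\star$, $k\ge1$, each of which has an unbiased estimate. We need $k$ to reach order $\log M$. Multiplying $k$ independent sample covariances in a fixed order costs a factor $k^k$ in the variance. Averaging over all orders removes this factor.

**Lemma 1.** *Let $\tilde x\in\mathbb R^d$ satisfy $\mathbb E\langle\tilde x,u\rangle^4\le\Lambda\|u\|^4$ for all $u$, where $\Lambda\ge1$, and let $\Gamma=\mathbb E\tilde x\tilde x^\top$. Let $1\le k\le\log d$ and $k\le n\le d$. Let $\hat\Gamma_1,\dots,\hat\Gamma_k$ be the empirical second moments of independent batches of size $n_0=\lfloor n/k\rfloor$. For a matrix $J$ with $\|J\|\le1$ and a unit vector $e$, put*
$$U_k=\frac1{k!}\sum_{\pi}J\hat\Gamma_{\pi(1)}\cdots J\hat\Gamma_{\pi(k)}e ,$$
*where $\pi$ runs over all permutations. Then $\mathbb EU_k=(J\Gamma)^ke$, and $\operatorname{Var}\langle v,U_k\rangle\le(C_\Lambda d/n)^k/d$ for every unit vector $v$.*

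*Proof.* The mean follows from independence. Write $\hat\Gamma_i=\Gamma+\Delta_i$. For $1\le r\le k$, fixed matrices $B_0,\dots,B_r$ of norm at most one, and a permutation $\pi$ of $\{1,\dots,r\}$, let
$$F_\pi=v^\top B_0\Delta_{\pi(1)}B_1\cdots\Delta_{\pi(r)}B_re .$$
We first prove that
$$\sum_\pi|\mathbb EF_{\rm id}F_\pi|\le(C_\Lambda d/n_0)^r/d. \tag{2}$$

For unit vectors $u,u'$ we have $\mathbb E\|\Delta_iu\|^2\le\Lambda d/n_0$ and $\mathbb E\langle u',\Delta_iu\rangle^2\le\Lambda/n_0$. Successive conditioning bounds $\mathbb EF_\pi^2$, and Cauchy–Schwarz gives
$$|\mathbb EF_{\rm id}F_\pi|\le(\Lambda d/n_0)^r/d. \tag{3}$$

For a second bound, note that $\mathbb E\,\Delta_i\otimes\Delta_i=H/n_0$, where $H=\mathbb E\tilde x^{\otimes4}-\Gamma\otimes\Gamma$. Let $\tilde x'$ be an independent copy of $\tilde x$. Then
$$\|\mathbb E\tilde x^{\otimes4}\|_F^2=\mathbb E\langle\tilde x,\tilde x'\rangle^4\le\Lambda^2d^2,$$
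and Hölder's inequality gives, for unit $u$,
$$\|\mathbb E\langle\tilde x,u\rangle\tilde x^{\otimes3}\|_F^2=\mathbb E\langle\tilde x,u\rangle\langle\tilde x',u\rangle\langle\tilde x,\tilde x'\rangle^3\le\Lambda^2d^{3/2}.$$
Also $\|\Gamma\|\le\sqrt\Lambda$. View $H$ as a linear map from some of its four indices to the others. Its norm is always at most $2\Lambda d$. It is at most $2\Lambda d^{3/4}$ when the indices are split one against three.

The number $n_0^r\,\mathbb EF_{\rm id}F_\pi$ is a contraction of $r$ copies of $H$ along two paths. One visits the copies in the order $1,\dots,r$, and the other in the order $\pi(1),\dots,\pi(r)$. The edges carry matrices of norm at most one, and the four ends carry vectors of norm at most one.

Perform the contraction in the order $1,\dots,r$. Each copy maps the indices joined to earlier copies or to end vectors into the indices joined to later copies. It therefore multiplies the Euclidean norm of the partial result by at most the corresponding norm of $H$.

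Let $t$ be the number of turning points of $\pi$, that is, of interior local maxima and minima. If a turning point has value $i\notin\{1,r\}$, the indices of copy $i$ are split one against three. Thus
$$|\mathbb EF_{\rm id}F_\pi|\le(2\Lambda d/n_0)^r\,d^{-(t-2)/4}. \tag{4}$$

A permutation is determined by its initial direction and the assignment of its values to its $t+1$ monotone runs. So at most $2(t+1)^r$ permutations have $t$ turning points. Use (3) for $t\le11$, which covers at most $24\cdot12^r$ permutations. For $t\ge12$ use (4) together with $(t+1)^r\le(8e^{t/8})^r\le8^rd^{t/8}$. Since $\sum_{t\ge12}d^{1/2-t/8}\le C/d$, this proves (2).

Now expand $U_k$ and collect terms according to the set of batches that appear through $\Delta_i$. Different sets give uncorrelated terms. For a set of size $r$, the term is an average, over the positions of its batches, of expressions $(1/r!)\sum_\pi F_\pi$, each multiplied by at most $\Lambda^{k/2}$. By exchangeability,
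$$\mathbb E\Big(\frac1{r!}\sum_\pi F_\pi\Big)^2=\frac1{r!}\sum_\pi\mathbb EF_{\rm id}F_\pi .$$
Since $n_0\ge n/(2k)$, we obtain
$$\operatorname{Var}\langle v,U_k\rangle\le\frac{\Lambda^k}d\sum_{r=1}^k\binom kr\frac{(2C_\Lambda kd/n)^r}{r!}.$$
The inequality $k^r/r!\le e^k$ completes the proof. ∎

The vector $U_k$ can be computed in polynomial time by the subset recursion used in color coding [14]. Set $u_\emptyset=e$ and $u_I=\sum_{i\in I}J\hat\Gamma_iu_{I\setminus\{i\}}$. Then $U_k=u_{\{1,\dots,k\}}/k!$, and there are only $2^k\le d$ subsets.

**Lemma 2.** *Assume conditions 1 and 2 of Definition 1, and let $\log M\le n\le M$. For a suitable constant $C_0\ge e$, define*
$$j=\left\lfloor\frac{\log(M/K)}{2\log(C_0M/n)}\right\rfloor,\qquad\zeta=2e^{-2j/\sqrt\kappa}+(K/M)^{1/8}. \tag{5}$$
*Given a vector $w$ and $n$ samples independent of it, one can compute in polynomial time a vector $\hat\beta$ such that, with probability at least $1-(K/M)^{1/4}$,*
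$$\|\hat\beta-\beta(w^\star)\|\le\zeta\,(\|w-w^\star\|+\tau).$$

*Proof.* Put $h=w^\star-w$ and $R=\|h\|+\tau$. We may assume $R>0$. The residual responses $\langle x,h\rangle+\xi$ are observed. Apply Lemma 1 to $\tilde x=(x,(\langle x,h\rangle+\xi)/R)$, with $d=M+1$ and $\Lambda=4L$. Let $e$ be the last basis vector and let $J$ erase the last coordinate. Then $RU_k$ can be computed without knowing $R$, and its mean is $\Sigma^kh$.

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$. For $\kappa\ge2$, set
$$p(\lambda)=1-\mathrm{Ch}_j\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)\Big/\mathrm{Ch}_j\Big(\frac{\kappa+1}{\kappa-1}\Big)=\sum_{k=1}^jc_k\lambda^k .$$
We have $|1-p|\le2e^{-2j/\sqrt\kappa}$ on $[1/\kappa,1]$. The three-term recurrence gives $\sum_k|c_k|\le15^j$. For $1\le\kappa<2$ use the same formula, or its limit at $\kappa=1$. In that case $1-p$ is a product of $j$ factors $1-\lambda/\lambda_i$ with $\lambda_i\ge1/2$, so the coefficient bound still holds.

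Take $\hat\beta=\beta(w+\sum_kc_kRU_k)$. Its bias has norm at most $2e^{-2j/\sqrt\kappa}R$. Applying Lemma 1 to each of the $K$ rows of $\beta$ gives
$$\mathbb E\|\hat\beta-\mathbb E\hat\beta\|^2\le R^2\frac KM\Big(\frac{C_0M}n\Big)^j\le R^2\sqrt{K/M}.$$
Markov's inequality concludes the proof. ∎

### 3.2 Replacing the enumeration by a convex problem

Given $\hat\beta$, consider the convex function
$$\Phi(w)=\frac{\|Xw-y\|}{\sqrt N}+\|\beta(w)-\hat\beta\|+\big\|(\mu(w)-|\hat\beta|)^+\big\| .$$
Minimizing it is a second-order cone program. Algorithm 1 divides the last $N'-N$ samples into $T$ blocks of size $n=\lfloor(N'-N)/T\rfloor$. One round suffices for Theorem 1, and further rounds help when $\tau$ is very small.

**Algorithm 1.**

```
w = 0
for t in 1..T
    beta_hat = estimate of Lemma 2, computed from w and block t
    w = a minimizer of Phi
end
return a coherent vector nearest to w
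```

The last step keeps, in each group, the longer of $w_k^+$ and $-w_k^-$.

**Theorem 2.** *Let the law belong to $\mathcal P(\kappa,\tau,\gamma)$ with $\gamma\le1$. Suppose that $n\ge\log M$ and that $\zeta\le\gamma/6$ in (5). With probability at least $0.98-T(K/M)^{1/4}$, the output of Algorithm 1 satisfies*
$$\|\hat w-w^\star\|\le97\tau/\gamma+8(3\zeta/\gamma)^T .$$

*Proof.* With probability at least $0.98$, inequality (1) holds and the residual of $w^\star$ is at most $10\tau$. Consider one round, and put $E=\|\hat\beta-\beta(w^\star)\|$. Since $\nu(w^\star)\le\tau$, we have $\Phi(w^\star)\le12\tau+2E$.

For every $w$ and $k$, the identity $|\beta_k(w^\star)|=b_k^\star\beta_k(w^\star)$ gives
$$0\le\mu_k(w)-b_k^\star\beta_k(w)\le(\mu_k(w)-|\hat\beta_k|)^++2|\hat\beta_k-\beta_k(w^\star)|+|\hat\beta_k-\beta_k(w)| .$$
Inserting this into (1) at a minimizer $w$ of $\Phi$ yields
$$\gamma\|w-w^\star\|\le\Phi(w)+11\tau+E\le23\tau+3E. \tag{6}$$

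Let $e_t$ be the error after round $t$, so $e_0\le4$. Each block is independent of the current iterate. By Lemma 2, outside an event of probability $T(K/M)^{1/4}$, every round satisfies
$$e_{t+1}\le24\tau/\gamma+(3\zeta/\gamma)e_t .$$
Hence $e_T\le48\tau/\gamma+4(3\zeta/\gamma)^T$. The last iterate is within $e_T+\tau$ of $\mathcal S$, so the output has error at most $2e_T+\tau$. ∎

For part 1 of Theorem 1, take $T=1$. Then $j\ge c'\log M$ for a constant $c'>0$. The assumed bound on $\kappa$ gives $\zeta\le\tau/24$ for large $M$, and the claim follows.

**Remark 1.** If $\Sigma$ is known, the sample mean of $\Sigma^{-1}x$ times the response estimates $\beta(w^\star)$ with error $O(\kappa\sqrt{K/M})$. By (6), recovery is then possible whenever $\kappa=o(\sqrt{M/K})$. The much lower threshold in Theorem 1 is caused by not knowing the covariance.

## 4 Complexity

The reduction has two ingredients. The first is a Gaussian design under which the data are almost unchanged when the coefficients rotate inside a prescribed subspace. The second is a translate of that subspace whose coherent points encode satisfying assignments. Together they let us generate the data of a planted solution without knowing the solution.

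### 4.1 Hiding a subspace

**Lemma 3.** *Let $q\le M^{1-\delta}$, $m=(1-o(1))M$ and $0<\eta\le1$. There is a random matrix $V$ that determines a centered Gaussian law of $(s,z)\in\mathbb R^q\times\mathbb R^m$ and a matrix $W\in\mathbb R^{m\times q}$, with the following properties. Given $V$, let $(S,Z)$ consist of $N'$ independent rows from this law.*

1. *With probability $1-o(1)$ over $V$, we have $\|W\|\le\eta$, and the covariance of $(s,z)$ has its spectrum in $[c\eta^2/\log^2M,\,1]$.*
2. *Averaged over $V$, the pairs $(S,Z)$ and $(S,ZO)$ have the same law for every orthogonal $O$. With probability $1-o(1)$, all $N'$ singular values of $Z$ lie in $[c\sqrt M,3\sqrt M]$.*
3. *There is one law $\mathcal Q$ such that, for every unit $u\in\mathbb R^q$, the law of $(S,Z,Su+ZWu)$, averaged over $V$, is within total variation distance $1/M$ of $\mathcal Q$.*

*Proof.* **Construction.** Let $D=\lceil C_1\log M\rceil$, with $C_1$ chosen below, and let $d=qD=o(M)$. For $\omega=(\omega_0,\dots,\omega_D)$ with $\omega_i\in\mathbb R^q$, put
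$$\nabla\omega=(\omega_i-\omega_{i-1})_{i=1}^D\in\mathbb R^d .$$
Given $V=(V_1,\dots,V_D)\in\mathbb R^{m\times d}$, let $(z,\omega)$ be standard Gaussian on the subspace
$$\mathcal U_V=\{(z,\omega):V^\top z=\nabla\omega\}.$$
Set $\varepsilon=\eta/(2\sqrt D)$, $s=\varepsilon\omega_0$ and $W=\varepsilon\sum_iV_i$. Let $\Omega=(\Omega_0,\dots,\Omega_D)$ collect the $N'$ samples of $\omega$ as rows. Telescoping gives
$$S=\varepsilon\Omega_0,\qquad Su+ZWu=\varepsilon\Omega_Du. \tag{7}$$

We draw $V$ with density proportional to
$$\det(V^\top V+\nabla\nabla^\top)^{-N'/2} \tag{8}$$
with respect to the law of independent $\mathcal N(0,1/m)$ entries. This density is bounded because $\nabla\nabla^\top$ is positive definite. Its purpose is to make $\Omega$ exactly Gaussian given $Z$.

**Property 1.** Expression (8) is proportional to
$$\int_{\mathbb R^{d\times N'}}\exp\big(-\tfrac12\|VB\|_F^2-\tfrac12\|\nabla^\top B\|_F^2\big)\,dB .$$
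So $V$ is a mixture, over $B$, of matrices with independent $\mathcal N(0,(mI+BB^\top)^{-1})$ rows. Each of these is a matrix with independent $\mathcal N(0,1/m)$ entries times a contraction. By (G1) in the Appendix, $\|V\|\le2$ with probability $1-o(1)$. In that case $\|W\|\le2\varepsilon\sqrt D=\eta$.

The map $(z,\omega)\mapsto(s,z)$ is a bijective contraction from $\mathcal U_V$ to $\mathbb R^{q+m}$. On $\mathcal U_V$,
$$\|\omega_i\|\le\|\omega_0\|+\sqrt D\,\|\nabla\omega\|\le\frac{2\sqrt D}\eta(\|s\|+\|z\|).$$
Hence $\|(z,\omega)\|^2\le17D^2\eta^{-2}\|(s,z)\|^2$. The spectrum of the covariance therefore lies in $[\eta^2/(17D^2),1]$.

**The law of $(Z,\Omega)$.** Start from independent matrices $V,Z,\Omega$, with $\mathcal N(0,1/m)$ entries in $V$ and standard Gaussian entries in the other two. For $\theta>0$, reweight their joint law by
$$\theta^{-N'd/2}\exp\big(-\|ZV-\Omega\nabla^\top\|_F^2/(2\theta)\big)$$
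and normalize. Integrating out $(Z,\Omega)$ leaves the weight $\det(V^\top V+\nabla\nabla^\top+\theta I)^{-N'/2}$. Given $V$, the rows are independent, and their law tends to the standard Gaussian on $\mathcal U_V$ as $\theta\downarrow0$. The limit is thus the law constructed above.

Now integrate out $V$ instead. Put $Q=ZZ^\top/m$. Before reweighting, and given $Z$, the columns of $ZV$ are independent $\mathcal N(0,Q)$ vectors. So the remaining weight is
$$\det(Q+\theta I)^{-d/2}\exp\big(-\tfrac12\operatorname{tr}\big[\nabla\Omega^\top(Q+\theta I)^{-1}\Omega\nabla^\top\big]\big). \tag{9}$$
This is at most $\det Q^{-d/2}$, which is integrable because $m-d\ge N'$. By dominated convergence, the density of $(Z,\Omega)$ in our construction, relative to the standard Gaussian law, is proportional to (9) with $\theta=0$.

**Property 2.** This density depends on $Z$ only through $Q$, which proves the invariance. Given $V$, the component of $z$ orthogonal to the columns of $V$ is standard Gaussian in dimension $m-d$. Moreover, the covariance of $z$ is at most $I$. Since $a'<1$, (G1) gives both singular value bounds with probability $1-e^{-cM}$.

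**Property 3.** Condition on a $Z$ that satisfies these bounds, and rotate the rows of $\Omega$ into an eigenbasis of $Q$. By (9), $\Omega$ splits into $N'q$ independent centered Gaussian sequences of length $D+1$. A sequence belonging to the eigenvalue $\lambda$ has covariance $\lambda(\lambda I+\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of a path.

Since $0\preceq\mathcal L\preceq4I$, the diagonal entries of this covariance are at least $\lambda/(\lambda+4)$. Also
$$\lambda(\lambda I+\mathcal L)^{-1}=\frac\lambda{\lambda+2}\sum_{i\ge0}\Big(\frac{2I-\mathcal L}{\lambda+2}\Big)^i .$$
The matrix $\mathcal L$ is tridiagonal, so terms with $i<D$ vanish in position $(0,D)$. The correlation between the two ends of the sequence is therefore at most $(1+4/\lambda)(1+\lambda/2)^{-D}$ in absolute value. As $\lambda\ge c$, a large enough $C_1$ makes this at most $M^{-3}$.

Given $Z$, the Kullback–Leibler divergence of the law of $(\Omega_0,\Omega_D)$ from the product of its marginals is then at most $N'qM^{-6}\le M^{-4}$. By Pinsker's inequality, their total variation distance is at most $M^{-2}$.

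Under the product law, the columns of $\Omega_D$ are independent, identically distributed centered Gaussians, and they are independent of $\Omega_0$. So the law of $(\varepsilon\Omega_0,Z,\varepsilon\Omega_Du)$ is the same for all unit $u$. Call it $\mathcal Q$. The claim follows from (7). ∎

### 4.2 Encoding a pair of formulas

We use the following form of the PCP theorem [15]. There are $\varepsilon_0>0$ and a polynomial-time map from Boolean formulas to 3-CNF formulas in which each clause has three distinct variables and each variable occurs five times. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least an $\varepsilon_0$ fraction of the output clauses.

Consider two formulas of which exactly one is satisfiable. Apply this map to both, and call the results $\varphi_+$ and $\varphi_-$. By taking disjoint copies, we may assume that they use disjoint sets of $n/2$ variables each, and hence have $5n/6$ clauses each. Let $\varphi_\sigma$, $\sigma\in\{\pm1\}$, be the satisfiable one.

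Introduce real variables $t_1,\dots,t_n$, with $+1$ meaning true, and a selector $t_0$. A literal is $t_i$ or $-t_i$. Fix $0<\rho\le1/20$, and let $v(t)$ consist of the following groups of size two:

- $(t_i-1,\ t_i+1)$ and $(1-t_i,\ 1+t_i)$, for $i=0,\dots,n$;
- $(l_1+l_2+l_3+2\mp t_0,\ 1)$, for every clause $l_1\vee l_2\vee l_3$ of $\varphi_\pm$.

All groups except the two belonging to $t_0$ are multiplied by $\rho/\sqrt n$. Group 1 is $(t_0-1,t_0+1)$.

Put $\tilde t=(t_0,\rho t_1/\sqrt n,\dots,\rho t_n/\sqrt n)$. Then $v(t)=r+A\tilde t$, where $r$ and $A$ can be computed from the formulas. The variable rows contribute $4I$ to $A^\top A$, and the clause rows form a matrix of norm at most $\sqrt{15}+1$. So the singular values of $A$ lie in $[2,8]$.

Choose $t^\circ\in\{\pm1\}^{n+1}$ that satisfies $\varphi_\sigma$ and has $t_0^\circ=\sigma$. Then $v(t^\circ)$ is coherent, $\|v(t^\circ)\|\le3$, and $\beta_1(v(t^\circ))=\sqrt2\,\sigma$. Let $b^\circ$ be its vector of group signs.

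**Lemma 4.** *There is an absolute constant $c_1>0$ such that, for every $t\in\mathbb R^{n+1}$:*

1. $\|v(t)-v(t^\circ)\|\le12\,\nu_{b^\circ}(v(t))$;
2. *if $\nu(v(t))\le c_1\rho$, then $\|v(t)-v(t^\circ)\|\le17\rho$.*

*Proof.* If $t_i^\circ=1$, the signs $b^\circ$ require $t_i-1\ge0$ and $1-t_i\ge0$. If $t_i^\circ=-1$, they require $t_i+1\le0$ and $1+t_i\ge0$. Hence $\nu_{b^\circ}(v(t))\ge\|\tilde t-\tilde t^\circ\|/\sqrt2$, which proves part 1.

For part 2, let $t'=\operatorname{sign}t$. If $|t_i|\ne1$, one of the two groups of $t_i$ has entries of opposite signs. Before scaling, the smaller of them has absolute value $|t_i-t_i'|$. Thus
$$\|v(t)-v(t')\|\le12\,\nu(v(t)),\qquad\nu(v(t'))\le13c_1\rho .$$
Suppose $t_0'=-\sigma$. Every clause of $\varphi_{-\sigma}$ violated by $t'$ then gives the group $(\rho/\sqrt n)(-2,1)$. So $\nu(v(t'))\ge\rho\sqrt{5\varepsilon_0/12}$, a contradiction when $c_1$ is small. Therefore $t_0'=\sigma$, and $\|v(t')-v(t^\circ)\|\le16\rho$. Taking $c_1\le1/12$ finishes the proof. ∎

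### 4.3 The reduction

Add one more group, of $m$ nuisance features. There are now $K=2(n+1)+5n/3+1$ groups, and $v(t)$ has $p=2(K-1)$ coordinates. Set $M=\lceil K^{1/(1-\delta)}\rceil$ and $m=M-p$.

Apply Lemma 3 with $q=n+1$ and $\eta=\tau/2$. Let $\Pi$ be the projection onto the range of $A$, and let $g\sim\mathcal N(0,I_p)$ be independent of everything else. Define
$$x=(x^c,z),\qquad x^c=A(A^\top A)^{-1}s+(I-\Pi)g,\qquad w^\star=(v(t^\circ),h^\star),\qquad h^\star=W\tilde t^\circ .$$
The response is $\langle x,w^\star\rangle$, with no noise.

**Theorem 3.** *There are constants $\gamma_0,c_2>0$ for which the following holds when $0<\tau\le c_2\rho/5$. With probability $1-o(1)$ over $V$, this law belongs to $\mathcal P(C\log^2M/\tau^2,\tau,\gamma_0)$, and with probability at least $0.99$ over its samples:*

1. *the optimal PartLS residual is at most $5\tau$;*
2. *every coherent vector with residual at most $c_2\rho$ lies within $18\rho$ of $w^\star$.*

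*Suppose a polynomial-time algorithm finds the sign of $\beta_1(w^\star)$ from $N'$ samples, with probability at least $2/3$, on every constructed law with these properties. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* The map $(s,(I-\Pi)g,z)\mapsto x$ has singular values in $[1/8,1]$. Property 1 of Lemma 3 therefore gives the bounds on $\Sigma$. It also gives $\|h^\star\|\le\tau$, so conditions 1 and 2 of Definition 1 hold.

**A uniform inequality.** Write $X=(X^c,Z)$. In this step $S$ and $Z$ are restricted to their first $N$ rows. Put
$$\Delta(w)=\|X(w-w^\star)\|/\sqrt N+\nu(w)+\tau .$$
We claim that, with probability $1-o(1)$ over $V$ and the samples, for every $w$ there is a $t$ with
$$\|w-(v(t),0)\|\le C_2\Delta(w). \tag{10}$$

Let $R$ project $\mathbb R^N$ onto the orthogonal complement of the columns of $X^c$. By property 2 of Lemma 3, the row space of $RZ$ is uniformly distributed, and the nonzero singular values of $RZ$ are at least $c\sqrt M$. This row space has dimension $N-p=(a-o(1))m$, and $a>1/2$. Lemma 5 therefore gives, for all $h$,
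$$c\|h\|\le\frac{\|RZh\|}{\sqrt N}+\frac{\min(\|h^+\|_1,\|h^-\|_1)}{\sqrt m}.$$

Let $w=(v,h)$. Since $RZh=RX(w-w^\star)+RZh^\star$ and $\|Z\|\le3\sqrt M$, we get $\|h\|\le C\Delta(w)$. It follows that $\|X^c(v-v(t^\circ))\|\le C\sqrt N\Delta(w)$.

Decompose $v=v(t)+e$ with $\Pi e=0$. Then
$$X^c(v-v(t^\circ))=S(\tilde t-\tilde t^\circ)+Ge,$$
where $G$ is the $N\times p$ matrix of samples of $g$. Projecting away the columns of $S$ turns $G$ into an $(N-q)\times p$ standard Gaussian matrix. By (G1), its least singular value is at least $\sqrt N/2$ with probability $1-o(1)$. Hence $\|e\|\le C\Delta(w)$, which proves (10).

By Markov's inequality, outside a set of $V$ of probability $o(1)$, both (10) and $\|Z\|\le3\sqrt M$ hold with conditional probability at least $0.99$.

**Properties of the law.** We have $\nu\le\nu_{b^\star}$, the function $\nu_{b^\star}$ is 1-Lipschitz, and $b^\star$ extends $b^\circ$. So (10) and part 1 of Lemma 4 give (1) with a constant $\gamma_0$.

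The coherent vector $(v(t^\circ),0)$ has residual $\|Zh^\star\|/\sqrt N\le5\tau$. If $w$ is coherent with residual at most $c_2\rho$, then $\Delta(w)\le2c_2\rho$, and (10) gives $\nu(v(t))\le2C_2c_2\rho$. For small $c_2$, part 2 of Lemma 4 applies and gives
$$\|w-w^\star\|\le2C_2c_2\rho+17\rho+\tau\le18\rho .$$

**Simulating the data.** We return to all $N'$ rows. The vector $u=\tilde t^\circ/\sqrt{1+\rho^2}$ has norm one, and the response vector is
$$X^cr+\sqrt{1+\rho^2}\,(Su+ZWu).$$
Draw a triple from $\mathcal Q$ and use it in place of $(S,Z,Su+ZWu)$. Together with independent samples of $g$, this produces a data set using only $A$ and $r$. By Lemma 3, its law is within $1/M$ of the true data law averaged over $V$. The assumed algorithm thus returns $\sigma$ with probability at least $2/3-o(1)$, uniformly over the pairs of formulas.

A majority vote over polynomially many repetitions makes the error probability smaller than the reciprocal of the number of pairs with $n$ variables. The law $\mathcal Q$ depends on the pair only through $n$. As in [16], one choice of all the random draws therefore works for every pair of that size, and we supply it as advice.

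Polynomial precision suffices for this advice. The algorithm reads polynomially many bits of each entry. Given $V$, each true entry is Gaussian with variance between $1/\kappa$ and $16$. So computing with polynomially many further bits changes what the algorithm reads with probability $o(1)$. The same holds for the simulated data, by the total variation bound.

We now have polynomial-size circuits that select the satisfiable formula from any pair in which exactly one is satisfiable. This solves SAT by the self-reduction of [17]. Fix the variables one at a time, letting the circuit choose between the two restrictions. When both are satisfiable, either answer is acceptable. Finally, check the resulting assignment. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

Taking $\rho=5\tau/c_2$ proves part 2 of Theorem 1. A different choice of $\rho$ treats the PartLS objective itself. We measure prediction error by $\|\Sigma^{1/2}(w-w^\star)\|$.

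**Corollary 1.** *Fix a sufficiently small $\tau>0$, and consider the Gaussian laws in $\mathcal P(\kappa,\tau,\gamma_0)$. In the range of part 1 of Theorem 1, one can find in polynomial time a coherent vector whose residual and prediction error are both $O(\tau)$. In the range of part 2, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm finds, with probability $2/3$, a coherent vector for which either quantity is at most $c_2/40$.*

*Proof.* The first statement follows from Theorem 2, since $\Sigma\preceq I$ and $\|X\|\le3\sqrt N$ with probability $1-o(1)$.

For the second, take $\rho=1/20$. A coherent vector with residual at most $c_2/20$ lies within $0.9$ of $w^\star$, and so reveals $\sigma$. Now suppose a coherent vector has prediction error at most $c_2/40$. On an independent sample, its residual is at most $c_2/20$ with probability at least $3/4$. This event intersects the event in Theorem 3, so the vector again lies within $0.9$ of $w^\star$. In both cases we find $\sigma$ with probability at least $0.65$, which is enough for the majority vote. ∎

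**Remark 2.** The hard vectors $w^\star$ are within $\tau$ of being coherent. They can be made exactly coherent at the cost of one more logarithm. The law of $h^\star$ is rotation invariant, so $\|h^\star\|_\infty\le C\eta\sqrt{\log M/m}$ with probability $1-o(1)$. Add this known bound to every nuisance coefficient, and take $\eta=c\tau/\sqrt{\log M}$. The nuisance coefficients are then non-negative with norm at most $\tau$, and the response changes by a term that the reduction can compute. So Theorem 3 holds for $w^\star\in\mathcal S$ with $\kappa=C\log^3M/\tau^2$.

## 5 Conclusions

With fewer samples than features and an unknown covariance, a partition can replace the true signs in polynomial time up to condition numbers of order $\log^2M$. Beyond that order, exact PartLS can recover group contributions that no efficient estimator can find, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The difficulty disappears if the covariance is known. It also disappears with $M$ samples, since ordinary least squares then solves our hard instances exactly.

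The results are asymptotic, and the constants on the two sides of the threshold differ. For exactly coherent coefficient vectors, we locate the threshold only between $\log^2M$ and $\log^3M$. The hardness of estimation applies to all estimators, but the hardness of prediction applies only to models that respect the partition. Whether unrestricted prediction has a similar threshold remains open.

## References

[1] R. Esposito, M. Cerrato, M. Locatelli. Partitioned least squares. arXiv:2006.16202.

[2] M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electron. J. Stat.* 7 (2013).

[3] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electron. J. Stat.* 7 (2013).

[4] D. Donoho, J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete Comput. Geom.* 43 (2010).

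[5] J. Chiquet, Y. Grandvalet, C. Charbonnier. Sparsity with sign-coherent groups of variables via the cooperative-Lasso. *Ann. Appl. Stat.* 6 (2012).

[6] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24 (2018).

[7] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS* (2018).

[8] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

[9] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT* (2014).

[10] H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[11] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[12] A. Gupte, N. Vafa, V. Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645.

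[13] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser (2013).

[14] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42 (1995).

[15] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45 (1998).

[16] L. Adleman. Two theorems on random polynomial time. *FOCS* (1978).

[17] S. Even, A. Selman, Y. Yacobi. The complexity of promise problems with applications to public-key cryptography. *Inform. Control* 61 (1984).

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317 (1988).

## Appendix: Gaussian estimates

Let $G$ be a $k\times m$ standard Gaussian matrix and let $g\sim\mathcal N(0,I_m)$. We use two standard facts; see [18] and [13, Chapter 9].

**(G1)** If $k\le m$, all singular values of $G$ lie within $\sqrt k+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

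**(G2)** For a closed subset $\mathcal T$ of the unit sphere, with probability at least $1-e^{-t^2/2}$,
$$\min_{h\in\mathcal T}\|Gh\|\ge\sqrt{k-1}-\mathbb E\max_{h\in\mathcal T}\langle g,h\rangle-t .$$

**Lemma 5.** *Fix $\varepsilon>0$. Let $I\subseteq\{1,\dots,m\}$ and $(m+|I|)/2+\varepsilon m\le k\le m$. With probability $1-o(1)$,*
$$c_\varepsilon\|h\|\le\frac{\|Gh\|}{\sqrt m}+\frac{\|(h_{I^c})^-\|_1}{\sqrt m}\qquad\text{for all }h\in\mathbb R^m .$$
*The same holds with $\|Gh\|/\sqrt m$ replaced by the norm of the projection of $h$ onto a uniformly random $k$-dimensional subspace.*

*Proof.* By homogeneity, consider unit vectors. Let $\mathcal T$ consist of those with $\|(h_{I^c})^-\|_1\le c_0\sqrt m$. Outside $\mathcal T$ the claim holds for any $c_\varepsilon\le c_0$. For $h\in\mathcal T$ and $B>0$,
$$\langle g,h\rangle\le\big(\|g_I\|^2+\|(g_{I^c})^+\|^2\big)^{1/2}+Bc_0\sqrt m+\|(g^--B)^+\| .$$
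The first term has expectation at most $\sqrt{(m+|I|)/2}$. Choosing $B$ large and then $c_0$ small makes the expectations of the other two terms arbitrarily small multiples of $\sqrt m$. By (G2), $\|Gh\|\ge c_\varepsilon\sqrt m$ on $\mathcal T$ with probability $1-o(1)$.

For the last statement, the row space of $G$ is uniformly distributed, and the projection of $h$ onto it has norm at least $\|Gh\|/\|G\|$. By (G1), $\|G\|\le3\sqrt m$ with probability $1-o(1)$. ∎

In Section 4.3 the lemma is applied with $I=\emptyset$, to both $h$ and $-h$. For the example in Section 2, let $I$ be the support of $w^\star$ and flip the coordinates according to $b^\star$. Then use the Cauchy–Schwarz bound $\nu_b(w)\ge M^{-1/2}\sum_k\|(b_kw_k)^-\|_1$.
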